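\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tent}{tent}
\DeclareMathOperator{\dz}{dz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vp}{V_{\mathrm{pre}}}
\newcommand{\Vr}{V_{\mathrm{rob}}}

\begin{document}

\title{Beyond the Robust Margin: Existence and Learning Cost of Safe Controls for Approximately Affine Black-Box Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees of hard constraint satisfaction for black-box robots often start from an affine model with error at most $\eps$, and treat this error as a worst-case disturbance. A deterministic black box can be replayed, so learning might do better. We determine how much better, for $L$-Lipschitz black boxes with any number of unmodeled states, affine constraints, a compact convex action set, a given initial state and a finite horizon $T$. Up to an arbitrarily small tolerance, all such black boxes admit a safe control exactly when the affine model is safe with \emph{full preview} of its disturbance. Our main result is that this gain cannot be learned efficiently in general. For every affine model that strictly loses the worst-case game, there is a constant $D$ such that, on a fleet of copies of the model coupled by a suitable black box, a learner using $2^{o(L)}$ rollouts leaves all but $D$ robots unsafe with probability at least $1/2$. We then classify single robots whose model is square and stabilizable, with a vector relative degree and no imaginary zeros. After a run-up, their outputs must stay in a corridor that is narrow compared with $\eps$. If the state and action bounds are large enough, a safe affine policy always exists. Finding it takes $0$, $\Theta(LT)$ or $2^{\Theta(LT)}$ rollouts when the model has respectively zero, one, or at least two unstable zeros.
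\end{abstract}

\section{Introduction}

Reinforcement learning (RL) can be trusted with safety-critical robots only if it respects \emph{hard constraints}. When the dynamics are a black box, a proof of constraint satisfaction needs some prior knowledge. POLICEd RL~\cite{policed} asks for very little, namely a bound $\eps$ on the distance between the dynamics and an affine model. It then trains a policy strong enough to overcome any error of that size. Its authors ask when a safe policy exists, and they note that training has no convergence guarantee and suffers when $\eps$ is large.

In this paper, we study what happens once $\eps$ is too large for \emph{any} worst-case design. The model error is a fixed continuous function that can be probed in simulation, so it should be easier to defeat than an opponent who reacts to our actions. We ask whether this is true, and whether a learning algorithm can profit from it.

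The answer depends on how a continuous system takes decisions. An opponent wins by watching the robot and then pushing it left or right. A continuous black box that imitates this opponent must hesitate for some intermediate action. By Brouwer's theorem the robot can exploit these hesitations, and they are worth as much as knowing the whole future disturbance. One hesitation can be found by bisection. We show that a black box can make \emph{two simultaneous} hesitations exponentially hard to find.

Our contributions are the following.
\begin{enumerate}
\item We characterize when all black boxes with a given affine model admit a safe control (Theorem~\ref{thm: existence}).
\item For every affine model, we prove that on large coupled fleets no learner with subexponentially many rollouts can guarantee a fixed improvement over worst-case design, even when a control keeping all robots safe is certain to exist (Theorem~\ref{thm: fleet}).
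\item For a single robot in a narrow corridor, under the assumptions of Section~\ref{subsec: corridor}, we obtain matching upper and lower bounds on the number of rollouts (Theorems~\ref{thm: upper} and~\ref{thm: lower}). Their order is set by the number of unstable zeros, whatever the relative degree. Table~\ref{tab: pendulum} shows the outcome for inverted pendulums.
\end{enumerate}

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\toprule
 & $\eps<\eps^*$ & $\eps>\eps^*$\\
\midrule
Pendulum on a cart moving along a line & $0$ & $\Theta(LT)$\\
Pendulum on a cart moving in a plane & $0$ & $2^{\Theta(LT)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of rollouts needed to find a safe policy in the setting of Section~\ref{subsec: pendulum}. A safe policy exists in all four cases.}
\label{tab: pendulum}
\end{table}

Section~\ref{sec: related} surveys related works and Section~\ref{sec: prior} recalls the results we build on. Section~\ref{sec: framework} states our problems. Section~\ref{sec: upper} constructs safe controls and Section~\ref{sec: lower} proves the lower bounds. Section~\ref{sec: examples} gives an algorithm and two examples, and Section~\ref{sec: conclusion} concludes.

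\textit{Notation:} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean, maximum and sum norms. Lipschitz constants refer to the maximum norm. The map $\sat$ clips each coordinate to $[-1,1]$, and $\sign(0):=1$. The integer interval from $i$ to $j$ is $[\![i,j]\!]$. For a signal $w$ on $[0,T]$ we set $\|w\|_*:=\max_t\|\int_0^t w\|$.

\section{Related works}\label{sec: related}

\subsection{Hard constraints with uncertain dynamics}

POLICEd RL~\cite{policed}, its extension to high relative degrees~\cite{highdegree}, tube model predictive control~\cite{tube} and robust barrier functions~\cite{mesbah} all enforce safety against every admissible error. Other works reduce the error by exploration, assuming a feasible barrier function~\cite{capone} or starting from an initial safe set~\cite{prajapat}. The latter work and \cite{vinod} also give lower bounds, which concern near-optimal performance. Our lower bounds concern feasibility, in a regime where the known model already proves that a safe control exists.

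\subsection{Fixed points and preview}

Fixed-point theorems have long been used to show that bounded nonlinearities preserve controllability~\cite{tarnove,lukes}. The value of disturbance preview for safety is studied in~\cite{preview}. Closest to our existence result is~\cite{aspeel}, which treats the approximation error at the \emph{current} step as preview and recovers the action by Brouwer's theorem. Theorem~\ref{thm: existence} applies these ideas to the whole horizon and shows that the resulting condition is exact.

\subsection{Unstable zeros}

High gain rejects disturbances from the outputs of minimum-phase systems~\cite{willems}, while unstable zeros limit the performance of causal controllers~\cite{qiu}. Stable inversion avoids this limit with preview, through an iteration that converges when the nonlinearity has a small Lipschitz constant~\cite{devasia}. Theorem~\ref{thm: upper} needs no such smallness. It combines high gain with the classical shooting argument for Whitney's pendulum on a moving train~\cite{courant}.

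\subsection{Complexity of fixed points}

Computing Brouwer fixed points takes exponentially many queries~\cite{hpv,chenteng} and is complete for the class PPAD~\cite{papadimitriou,chendeng}. Our construction borrows three devices: reading bits at shifted thresholds~\cite{dgp}, containing undecided bits with Gray codes~\cite{metastability}, and rounding variables two at a time~\cite{pipage}. The unavoidable hesitation of a continuous device is known as Buridan's principle~\cite{lamport}.

To sum up, our upper bounds adapt classical arguments. The main novelty lies in Theorems~\ref{thm: fleet} and~\ref{thm: lower}, for which we know of no earlier counterpart.

\section{Prior Work}\label{sec: prior}

Bouvier, Nagpal and Mehr~\cite{policed} consider dynamics $\dot s=f(s,a)$ and a constraint $Cs\le d$. They call $\eps$ an \emph{approximation measure} if $|Cf(s,a)-C(As+Ba+c)|\le\eps$ on a polytopic buffer next to the constraint. They prove that a policy $\mu$ which is affine on the buffer cannot cross it if $Cf(v,\mu(v))\le-2\eps$ at all vertices $v$. Their proof establishes $C(As+B\mu(s)+c)\le-\eps$ on the buffer. The certified policy thus withstands every time-varying error bounded by $\eps$, and not only the error of the actual robot.

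We also need a planar fixed-point problem. A \emph{grid map} of size $b\ge2$ is a function $F:[\![0,2^b-1]\!]^2\to\{-1,0,1\}^2$ such that, for $i=1,2$, we have $F_i\le0$ where the $i$-th coordinate is $0$, and $F_i\ge0$ where it is $2^b-1$. A \emph{solution} is a unit square of the grid whose four values contain $0$ in their convex hull.

\begin{fact}\label{fact: grid}
(a) A randomized algorithm that finds a solution of every grid map with probability at least $1/2$ needs $2^{\Omega(b)}$ evaluations of $F$~\cite{chenteng}. (b) Finding a solution is PPAD-hard when $F$ is given by a Boolean circuit~\cite{chendeng}.
\end{fact}

Part (a) is proved in~\cite{chenteng} for finding a zero of a map whose values are $0$ or signed basis vectors, which never points out of the grid, and which never takes opposite nonzero values on a unit square. The negative of such a map is a grid map whose solutions contain a zero. Part (b) is proved in~\cite{chendeng} for finding a trichromatic square in a $3$-coloring with one color on the bottom side, a second on the rest of the left side, and the third on the remaining boundary. We encode these colors as $(0,-1)$, $(-1,0)$ and $(1,1)$.

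\section{Framework}\label{sec: framework}

We split the state as $s=(x,z)$. The constraints bear on $x\in\R^n$, for which an affine model is known. The vector $z$ gathers any finite number of unmodeled states. The dynamics are
\begin{equation}\label{eq: dynamics}
\dot x=Ax+Ba+c+e(s,a),\qquad \dot z=g(s,a),\qquad a(t)\in\A,\qquad s(0)=(x_0,0),
\end{equation}
where $\A\subset\R^m$ is compact and convex.

\begin{definition}
System~\eqref{eq: dynamics} is an \emph{$(\eps,L)$-black box}, with $\eps>0$ and $L\ge1$, if $(e,g)$ is globally $L$-Lipschitz and $\|e\|\le\eps$ everywhere.
\end{definition}

Fix a horizon $T\ge1$ and finitely many constraints $C_ix(t)\le d_i$, each imposed on a closed set of times $\mathcal T_i\subseteq[0,T]$. A trajectory is \emph{safe} if
\[
J(x):=\max_i\max_{t\in\mathcal T_i}\big(C_ix(t)-d_i\big)\le0 .
\]

In a \emph{rollout}, the learner picks any initial state and any causal policy with a well-defined closed loop, and observes the whole trajectory of $s$. Evaluating $(e,g)$ at one point also counts as a rollout. The learner knows everything except $(e,g)$. It may be adaptive, randomized and computationally unbounded. It finally returns a causal policy, which is run from $(x_0,0)$.

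\begin{problem}\label{prob: existence}
Given the model, the constraints and $\eps$, when does every black box admit a safe control?
\end{problem}

\begin{problem}\label{prob: learning}
When it does, how many rollouts are needed to find one?
\end{problem}

Let $x^{a,w}$ solve $\dot x=Ax+Ba+c+w$ from $x_0$. By Gr\"onwall's inequality there is a constant $\kappa$ such that all bounded signals satisfy
\begin{equation}\label{eq: continuity}
\big|J(x^{a,w})-J(x^{a',w'})\big|\le\kappa\big(\|a-a'\|_*+\|w-w'\|_*\big).
\end{equation}
Let $\mathcal W$ be the set of measurable signals with $\|w(t)\|\le\eps$. The \emph{preview value} and the \emph{robust value} are
\[
\Vp:=\sup_{w\in\mathcal W}\ \inf_{a(\cdot)}\ J(x^{a,w}),\qquad\qquad
\Vr:=\inf_{\mu}\ \sup_{w\in\mathcal W}\ J(x^{\mu,w}).
\]
Here $\mu$ ranges over the policies that update their action at finitely many fixed times, as a function of the past trajectory. Clearly $\Vp\le\Vr$. If $\Vr<0$, a single policy is safe for all black boxes and no rollout is needed.

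\section{Constructing Safe Controls}\label{sec: upper}

\subsection{Existence conditions}

We first solve Problem~\ref{prob: existence}, except in the borderline case $\Vp=0$.

\begin{theorem}\label{thm: existence}
Fix the model, the constraints, $\eps$, $T$ and $\eta>0$. Every $(\eps,L)$-black box admits an action signal with $J\le\Vp+\eta$, and one can be found with $2^{O(L)}$ rollouts. Conversely, for $L$ large enough, some $(\eps,L)$-black box has $J\ge\Vp-\eta$ under every action signal.
\end{theorem}

\begin{proof}
We look for a guess of the error signal that comes true when the robot acts on it.

Let $h>0$. By the Arzel\`a--Ascoli theorem, $\mathcal W$ has a finite $h$-net $w_1,\dots,w_N$ for $\|\cdot\|_*$. Choose admissible signals $a_i$ with $J(x^{a_i,w_i})\le\Vp+h$. For $w\in\mathcal W$, let $\pi(w)$ be the probability vector with entries proportional to $\max(0,2h-\|w-w_i\|_*)$.

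For a probability vector $\theta$, apply the admissible signal $a_\theta:=\sum_i\theta_ia_i$ to the black box, and let $w_\theta(t):=e(s(t),a_\theta(t))$ be the resulting error. The map $\theta\mapsto\pi(w_\theta)$ is continuous, so it has a fixed point $\theta$ by Brouwer's theorem. The true trajectory is then $\sum_i\theta_ix^{a_i,w_\theta}$, and $\theta_i>0$ only if $\|w_\theta-w_i\|_*<2h$. Convexity of $J$ and~\eqref{eq: continuity} give $J\le\Vp+(1+2\kappa)h$. We choose $h$ with $(1+2\kappa)h\le\eta/2$.

The signals $a_i$ do not depend on the black box, and $J$ is a $2^{O(L)}$-Lipschitz function of $\theta$ by Gr\"onwall's inequality. Trying a grid of $2^{O(L)}$ values of $\theta$ thus achieves $\Vp+\eta$.

For the converse, Lipschitz signals are dense in $\mathcal W$ for $\|\cdot\|_*$. By~\eqref{eq: continuity}, some Lipschitz $w$ satisfies $\inf_aJ(x^{a,w})\ge\Vp-\eta$. Extend it by constants outside $[0,T]$, and take $\dot z=1$ and $e=w(z)$.
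\end{proof}

The preview value can be written without reference to any policy.

\begin{proposition}\label{prop: dual}
Let $\lambda=(\lambda_i)$ range over the families of nonnegative measures on the sets $\mathcal T_i$ with total mass one, and let $p(t):=\sum_i\int_{[t,T]}\exp(A^\top(t'-t))\,C_i^\top d\lambda_i(t')$. Then
\[
\Vp=\sup_\lambda\Big\{p(0)^\top x_0-\sum_id_i\lambda_i(\mathcal T_i)+\int_0^T\Big(p^\top c+\eps\|p\|_1+\min_{a\in\A}p^\top Ba\Big)dt\Big\}.
\]
\end{proposition}

\begin{proof}
By variation of constants, $J(x^{a,w})$ is the maximum over $\lambda$ of
\[
p(0)^\top x_0-\sum_id_i\lambda_i(\mathcal T_i)+\int_0^Tp^\top(Ba+c+w)\,dt .
\]
This expression is affine and continuous in each of $a$ and $\lambda$, and $\lambda$ ranges over a weak-$*$ compact convex set. Sion's minimax theorem~\cite{sion} exchanges $\inf_a$ and $\max_\lambda$. We then optimize $a(t)$ and $w(t)$ pointwise.
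\end{proof}

\subsection{Guaranteed satisfaction with affine policies}\label{subsec: corridor}

For an important class of tasks, the search of Theorem~\ref{thm: existence} can be reduced to a few parameters. Let $c=0$ and $x_0=0$, let $(A,B)$ be stabilizable, and consider $m$ outputs $y=Cx$. We assume a vector relative degree $(r_1,\dots,r_m)$. This means that $C_iA^jB=0$ for $j<r_i-1$, and that the matrix $\Gamma$ with rows $C_iA^{r_i-1}B$ is invertible. We also assume that no zero of $(A,B,C)$ lies on the imaginary axis. The \emph{corridor task} of width $\delta>0$ is
\begin{equation}\label{eq: corridor}
\|y(t)\|\le\delta\ \text{ on }[1,T],\qquad \|x(t)\|\le R\ \text{ on }[0,T],\qquad \A=[-R,R]^m .
\end{equation}
The interval $[0,1]$ is a run-up during which the robot can position itself.

The normal form of~\cite{mueller} completes the coordinates $\xi_{ij}:=C_iA^{j-1}x$, $j\in[\![1,r_i]\!]$, by internal coordinates whose nominal dynamics are driven by $y$ alone. The eigenvalues of these dynamics are the zeros. We split the internal coordinates into a stable part and an unstable part $\zeta=\Pi x\in\R^k$, where $k$ is the \emph{number of unstable zeros} counted with multiplicity. Then
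\begin{equation}\label{eq: zeta}
\dot\zeta=\Lambda\zeta+Py+\Pi e .
\end{equation}
Since $-\Lambda$ is Hurwitz, we can choose the basis so that $\zeta^\top\Lambda\zeta\ge\alpha|\zeta|^2$ with $\alpha>0$. The pair $(\Lambda,P)$ is controllable, because a left eigenvector of $\Lambda$ annihilating $P$ would give an uncontrollable unstable mode of $(A,B)$.

\begin{lemma}\label{lemma: gain}
Let $\lambda\ge1$ and $|w_j(t)|\le\bar w$. The solution starting from $0$ of
\[
\dot p_j=p_{j+1}+w_j\quad(j<r),\qquad \dot p_r=-\sum_{j=1}^r\binom{r}{j-1}\lambda^{r-j+1}p_j+w_r
\]
satisfies $|p_j|\le c_r\bar w\lambda^{j-2}$ at all times, where $c_r$ depends only on $r$.
\end{lemma}

\begin{proof}
The variables $\hat p_j:=\lambda^{1-j}p_j$ obey $\dot{\hat p}=\lambda H\hat p+\hat w$, where $\|\hat w\|\le\bar w$ and the fixed matrix $H$ has $-1$ as its only eigenvalue. Hence $\|\hat p\|\le c_r\bar w/\lambda$.
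\end{proof}

By controllability, there are smooth references $y^\theta$, linear in $\theta\in\R^k$ and vanishing outside $(0,1)$, with $\int_0^1\exp(\Lambda(1-t))Py^\theta(t)\,dt=\theta$. Write $\xi^\theta_{ij}$ for the derivative of order $j-1$ of $y^\theta_i$. We define the policy $\mu_\theta$ by
\begin{equation}\label{eq: policy}
(\Gamma a)_i=-C_iA^{r_i}x+\xi^\theta_{i,r_i+1}-\sum_{j=1}^{r_i}\binom{r_i}{j-1}\lambda^{r_i-j+1}\big(\xi_{ij}-\xi^\theta_{ij}\big).
\end{equation}
It is affine in $x$, and after the run-up it is a fixed linear feedback.

\begin{theorem}\label{thm: upper}
Under the assumptions of this subsection, for all $\eps,\delta>0$ there are $\lambda$ and $R_0$, independent of $L$ and $T$, with the following property. If $R\ge R_0$, then for every $(\eps,L)$-black box some policy $\mu_\theta$ satisfies~\eqref{eq: corridor}. It can be found with no rollout if $k=0$, with $O(LT)$ rollouts if $k=1$, and with $2^{O(LT)}$ rollouts if $k\ge2$.
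\end{theorem}

\begin{proof}
High gain takes care of every coordinate except $\zeta$, and $\theta$ is used to aim $\zeta$.

We first ignore the action bound. The errors $\xi_{ij}-\xi^\theta_{ij}$ obey the system of Lemma~\ref{lemma: gain} with $\bar w=O(\eps)$. We fix $\lambda$ so that $\|y-y^\theta\|\le\delta$ at all times and for all $\theta$. In particular $\|y\|\le\delta$ after the run-up. The signal $v:=P(y-y^\theta)+\Pi e$ satisfies $|v|\le\bar v$ for a constant $\bar v$. Writing $\zeta^\theta$ for the trajectory of $\zeta$ under $\mu_\theta$, equation~\eqref{eq: zeta} gives
\begin{equation}\label{eq: shooting}
\exp(\Lambda(1-T))\,\zeta^\theta(T)=\theta+\int_0^T\exp(\Lambda(1-t))\,v(t)\,dt .
\end{equation}
The integral is continuous in $\theta$, and its norm is at most a constant $\rho_0$ independent of $\theta$, $T$ and the black box. Brouwer's theorem, applied to its negative, yields $\theta^*$ with $|\theta^*|\le\rho_0$ and $\zeta^{\theta^*}(T)=0$.

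Choose $R_1>\max(1,\bar v/\alpha)$ larger than all possible values of $|\zeta^\theta(t)|$ for $t\le1$ and $|\theta|\le\rho_0$. We stop a rollout when $|\zeta|$ reaches $R_1$. Until then $\xi$, $\zeta$ and the stable internal coordinates are uniformly bounded, so $\|x\|$ and $\|a\|$ are at most a constant $R_0$. Hence our rollouts are admissible, and one that is not stopped is safe. If a stopped rollout were continued, $|\zeta|$ would keep increasing because $\alpha R_1>\bar v$. Thus $|\zeta^\theta(T)|\le1$ implies that $\mu_\theta$ is safe.

By Gr\"onwall's inequality, $\theta\mapsto\zeta^\theta(T)$ is $2^{O(LT)}$-Lipschitz. Every $\theta$ of the ball within $2^{-O(LT)}$ of a zero is therefore safe, and a grid search finds one. If $k=0$ there is nothing to search. If $k=1$, then~\eqref{eq: shooting} gives $\zeta^{-\rho_0}(T)\le0\le\zeta^{\rho_0}(T)$, and a stopped rollout reveals the sign of $\zeta^\theta(T)$. Bisection then succeeds within $O(LT)$ rollouts.
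\end{proof}

For $k=1$, the matrices $P$ and $\Pi$ are row vectors and we set $\eps^*:=\delta\|P\|_1/\|\Pi\|_1$. Below this threshold learning is unnecessary.

\begin{proposition}\label{prop: robust}
If $k=1$, $\eps<\eps^*$ and $R$ is large enough, then one linear policy satisfies~\eqref{eq: corridor} for every error signal bounded by $\eps$.
\end{proposition}

\begin{proof}
Choose $\delta_0,\rho>0$ with $\Lambda\rho+\eps\|\Pi\|_1<(\delta-2\delta_0)\|P\|_1$, and let $\hat y_i:=-(\delta-\delta_0)\sign(P_i)\,\zeta/\rho$. Use~\eqref{eq: policy} with $\theta=0$, replacing $\xi_{i1}$ by $\xi_{i1}-\hat y_i$ in the sum. As long as $|\zeta|\le\rho$ and $\|y\|\le\delta$, the derivative of $\hat y$ is bounded independently of $\lambda$. Lemma~\ref{lemma: gain} then gives $\|y-\hat y\|<\delta_0$ for large $\lambda$. It follows that $\|y\|<\delta$, and by~\eqref{eq: zeta} that $|\zeta|$ decreases whenever $|\zeta|=\rho$. Neither bound can thus be crossed, and the remaining coordinates stay bounded as before.
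\end{proof}

\section{Limits of Learning}\label{sec: lower}

We now show that the exponential searches of Section~\ref{sec: upper} are unavoidable. Our constructions tolerate numerical errors. We call \emph{$\nu$-trajectory} any path from $(x_0,0)$ that satisfies~\eqref{eq: dynamics} for some admissible action signal, up to a measurable perturbation of size at most $\nu$ in each equation.

\subsection{Taking decisions inside a black box}

We let the unmodeled states run a \emph{circuit}. It consists of a clock $\tau$ and of registers $q_j$. Each register has a \emph{slot} $[\tau_j,\tau_j+1]$ with $\tau_j\ge0$, and an $\ell$-Lipschitz \emph{gate} $G_j(v,q)\in[-1,1]$. A gate may read a vector $v$ of other state variables, and the registers whose slots end no later than $\tau_j$. With $\tent(\tau):=\max(0,1-|2\tau-1|)$, the dynamics are
\begin{equation}\label{eq: circuit}
\dot\tau=\omega,\qquad \dot q_j=\omega K\tent(\tau-\tau_j)\big(G_j(v,q)-2\sat(q_j/2)\big).
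\end{equation}
For fixed $K$ and $\ell$, they are $O(\omega)$-Lipschitz regardless of the number of registers. Outside its slot, a register moves only through the perturbation.

\begin{lemma}\label{lemma: circuit}
For all $\ell,\bar v,\eta>0$ there are $K$, $\omega_0$ and $\nu_0\in(0,0.1]$, depending on nothing else, such that the following holds when $\omega\ge\omega_0$ and $\nu T\le\nu_0$. Along a $\nu$-trajectory with $\|\dot v\|\le\bar v$, at every time $t$ after slot $j$,
\[
\big|q_j(t)-G_j\big(v(\tau_j/\omega),q(t)\big)\big|\le\eta .
\]
\end{lemma}

\begin{proof}
For $\omega\ge2$ we have $|\tau-\omega t|\le1$ and $\dot\tau\in[\omega/2,2\omega]$. Slot $j$ thus occupies an interval of times within $2/\omega$ of $\tau_j/\omega$, over which $\omega K\tent(\tau-\tau_j)$ has integral at least $K/4$. Also $|q_j|\le1+\nu_0$, so the saturation in~\eqref{eq: circuit} is inactive. Let $G^*:=G_j(v(\tau_j/\omega),q(t))$. During the slot, $|G_j-G^*|\le\ell(2\bar v/\omega+\nu_0)$. Variation of constants gives
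\[
|q_j(t)-G^*|\le3\exp(-K/4)+\ell(2\bar v/\omega+\nu_0)+\nu_0,
\]
which is at most $\eta$ for suitable $K$, $\omega_0$ and $\nu_0$.
\end{proof}

We call a register \emph{decided} if its absolute value is at least $0.9$. From a grid map $F$ of size $b$ we now build an \emph{arbiter}. This circuit reads two registers $u,u'$ and writes two outputs $\beta,\beta'$ in $b$ slots.

Set $q_1:=u$, and for $i<b$ give $q_{i+1}$ the gate $\sat(3-6|q_i|)$. We read these registers at two shifted thresholds, which gives two words and two weights
\[
\sigma^\pm:=\big(\sign(q_i\pm\tfrac16)\big)_{i\le b},\qquad \psi^\pm:=\min\big(\tfrac16,\ \min_i|q_i\pm\tfrac16|\big).
\]
Words are indexed by the reflected Gray code. The empty word has index $\iota=0$, and for words of length $l$ we set $\iota(-,\sigma):=\iota(\sigma)$ and $\iota(+,\sigma):=2^l-1-\iota(\sigma)$. The input $u'$ is processed in parallel, with primed notation. Define
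\begin{equation}\label{eq: readout}
S:=\sum_{o,o'\in\{+,-\}}\min\big(\psi^o,\psi'^{\,o'}\big)\,F\big(\iota(\sigma^o),\iota(\sigma'^{\,o'})\big)\in\R^2 .
\end{equation}
Among the finitely many subsets of $\{-1,0,1\}^2$ whose convex hull misses $0$, let $c_0>0$ be the least distance from $0$ to such a hull in the maximum norm. Let $K_0:=\max(5,6/c_0)$ and $\dz(u):=\sign(u)\max(0,|u|-\frac23)$. The gates of $\beta$ and $\beta'$ are
\[
\sat\big(K_0(S_1+\dz(u))\big)\qquad\text{and}\qquad\sat\big(K_0(S_2+\dz(u'))\big).
\]
We say that the arbiter \emph{exhibits a solution} if the four values of $F$ in~\eqref{eq: readout} contain $0$ in their convex hull.

\begin{lemma}\label{lemma: arbiter}
The gates of the arbiter have a Lipschitz constant independent of $b$ and $F$. If each register that it writes is within $0.1$ of its gate, then:
\begin{enumerate}
\item[(i)] the four grid points in~\eqref{eq: readout} belong to a common unit square;
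\item[(ii)] if an input is decided, its output is decided and has the same sign;
\item[(iii)] at least one output is decided, unless the arbiter exhibits a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one term of~\eqref{eq: readout} at two register vectors. If its words agree at both, it varies by at most their distance. Otherwise some shifted register changes sign, and the two weights sum to at most that distance. Hence $S$ is $4$-Lipschitz, which proves the first claim.

Call $i$ \emph{exceptional} if $|q_i|\le\frac13$. In that case $q_{i+1}\ge0.9$, and all later registers are at most $-0.9$. At most one position is thus exceptional. The words $\sigma^+$ and $\sigma^-$ can differ only there, and they then continue with $(+,-,\dots,-)$. A suffix of this form and length $l\ge0$ has index $2^l-1$. Prefixing it with $-$ or $+$ gives the consecutive indices $2^l-1$ and $2^l$, and a common prefix keeps them consecutive. This proves (i). Since only one position is exceptional, we also have $\max(\psi^+,\psi^-)=\frac16$. The weights in~\eqref{eq: readout} therefore sum to at least $\frac16$.

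If $u\ge\frac23$, both words are $(+,-,\dots,-)$ and have index $2^b-1$, so $S_1\ge0$. If $u\le-\frac23$, both have index $0$, so $S_1\le0$. Thus $S_1$ and $\dz(u)$ never have opposite signs, and likewise for $S_2$ and $\dz(u')$. A decided input has $|\dz(u)|>\frac15$, which saturates its gate and proves (ii). If no solution is exhibited, then $\|S\|\ge c_0/6$, which saturates one of the two gates and proves (iii).
\end{proof}

A learner gains almost nothing by watching an arbiter.

\begin{lemma}\label{lemma: queries}
Suppose that a black box depends on $F$ only through $N$ arbiters of its circuit. Then each rollout can be simulated with at most $4N$ evaluations of $F$.
\end{lemma}

\begin{proof}
An arbiter uses $F$ only during its last slot. From any initial state, the clock crosses this slot at most once. Meanwhile the registers read in~\eqref{eq: readout} are constant, so four values of $F$ suffice. The same is true for a pointwise evaluation.
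\end{proof}

\subsection{Worst-case design cannot be beaten on fleets}

A \emph{fleet} consists of $M$ copies of an affine model, each with its own actions and its own copy of the constraints. One learner controls all of them. They interact only through the black box $(e,g)$. If $\Vp<0$, Theorem~\ref{thm: existence} applied to the fleet shows that all robots can be kept safe at once. We can now state our main result.

\begin{theorem}\label{thm: fleet}
Fix any model, action set, constraints, $\eps$ and $T$ as in Section~\ref{sec: framework}, and let $\eta>0$. There is an integer $D$ such that for every $M>D$ there are $c_1,L_0>0$ with the following property. For every $L\ge L_0$ and every learner using at most $2^{c_1L}$ rollouts, there is an $(\eps,L)$-black box for the fleet on which, with probability at least $1/2$, the returned policy leaves at least $M-D$ robots with
\[
J\ge\Vr-\eta .
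\]
This black box is affine in the actions and has $O(L)$ states.
\end{theorem}

\begin{proof}
We describe a nearly optimal opponent by $D$ binary decisions, and let the black box play this opponent against every robot. Arbiters ensure that each decision fails for at most one robot.

\emph{Step 1: a finite game.} Let $\A\subseteq[-R,R]^m$. Cut $[0,T]$ into $H\ge3$ periods of length $h=T/H$, and consider the set of thresholds $\mathcal G:=h\mathbb Z\cap[-R,R]$. A \emph{pattern} is a family of signs $\sigma_{i\vartheta}$ indexed by $i\in[\![1,m]\!]$ and $\vartheta\in\mathcal G$. It \emph{fits} $a\in\A$ if $\sigma_{i\vartheta}(a_i-\vartheta)\ge-h$ for all $i,\vartheta$. Every action is fitted by some pattern. Two actions fitted by the same pattern are within $3h$ of each other, since otherwise some threshold would lie between them at distance more than $h$ from both. For each pattern we choose an action $\hat a(\sigma)\in\A$, fitted by $\sigma$ whenever possible.

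In round $j\in[\![1,H]\!]$ of the game, the robot announces a pattern $\sigma_j$. The opponent then picks $w_j$ in a fixed finite $h$-net of $[-\eps,\eps]^n$. The payoff is $J(x^{\hat a,\hat w})$, where $\hat a$ and $\hat w$ equal $\hat a(\sigma_j)$ and $w_j$ on period $j$. By backward induction, this game has a value $V_H$ and optimal pure strategies.

The robot's strategy defines a policy against arbitrary $w\in\mathcal W$. After each period, it computes the mean of $w$ from the observed trajectory and takes the nearest net point as $w_j$. Then $\|w-\hat w\|_*\le(T+2\eps)h$, and~\eqref{eq: continuity} yields
\begin{equation}\label{eq: game}
V_H\ge\Vr-\kappa(T+2\eps)h .
\end{equation}
The opponent has a strategy $w_j=W_j(\sigma_1,\dots,\sigma_j)$ ensuring a payoff of at least $V_H$. We extend each $W_j$ multilinearly from signs to $[-1,1]$, so that its values remain in $[-\eps,\eps]^n$. We fix $H$ so that $\kappa(4T+2R+4\eps+2)h\le\eta$, and set $D:=Hm|\mathcal G|$.

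\emph{Step 2: the black box.} Give each robot an unmodeled integrator $\dot v=a$. Let $F$ be a grid map of size $b:=\lfloor\omega h/(2M^2)\rfloor$. For each $j\le H-2$, the circuit does the following, starting at clock value $\omega jh$.

First, it stores the rescaled integrators $\sat(v/(RT+1))$. Second, it writes for each robot and each $(i,\vartheta)$ a register with gate $\sat(2(\tilde a_i-\vartheta)/h)$. Here $\tilde a$ is the difference quotient of the stored values of $v$ over period $j$, with $v(0)=0$. Third, for each $(i,\vartheta)$ in parallel, it runs a \emph{tournament} on the $M$ corresponding registers. This means that it goes through all pairs of robots in turn, feeds their two current values to a new arbiter, and takes the outputs as their new current values. Let $\beta_j$ collect the final values of a given robot. For large $\omega$, all this is completed within period $j+1$.

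During period $j+2$, as measured by the clock, the error of that robot is
\[
e=W_j\big(\sat(2\beta_1),\dots,\sat(2\beta_j)\big).
\]
We set $e=0$ in the first two periods, and join consecutive expressions linearly in $\tau$ during the first slot of each period.

We apply Lemma~\ref{lemma: circuit} with accuracy at most $0.1$ and with $\nu_0\le h$. We take both so small that $\tilde a$ is within $h/2$ of the true mean action $\bar a_j\in\A$ of period $j$. The black box satisfies $\|e\|\le\eps$, is $O(\omega)$-Lipschitz, and has $O(\omega)$ states. Choosing $\omega$ as a small constant multiple of $L$ makes it an $(\eps,L)$-black box with $b=\Theta(L)$.

\emph{Step 3: all but $D$ robots lose.} Consider a $\nu$-trajectory with $\nu T\le\nu_0$ on which no arbiter exhibits a solution at time $T$. We apply Lemma~\ref{lemma: arbiter} to the registers at that time. In a tournament, decided values stay decided, and one of any two robots is decided after they meet. Each tournament thus ends with at most one undecided robot. There are at most $D$ tournaments, so at least $M-D$ robots have all their final values decided.

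Take such a robot, and let $\sigma_j$ be the signs of $\beta_j$. Registers drift by at most $0.1$, so $\sat(2\beta_j)=\sigma_j$ whenever this quantity is used. If $|\bar a_{j,i}-\vartheta|\ge h$, the input of the tournament was already decided with the sign of $\bar a_{j,i}-\vartheta$, and this sign was preserved. Hence $\sigma_j$ fits $\bar a_j$. For the last two periods we pick any fitting patterns.

These patterns and the replies $W_j$ form a play of the game, so $J(x^{\hat a,\hat w})\ge V_H$. The true action satisfies $\|a-\hat a\|_*\le(3T+2R)h$. The error $e$ equals $\hat w$ delayed by two periods, except during at most $H$ intervals of length $3/\omega$. The total disturbance $w$, perturbation included, thus satisfies
\[
\|w-\hat w\|_*\le2\eps h+6\eps H/\omega+\nu_0\le(2\eps+2)h
\]
for large $\omega$. By~\eqref{eq: continuity}, \eqref{eq: game} and the choice of $H$, this robot has $J\ge\Vr-\eta$.

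\emph{Step 4: counting rollouts.} Suppose that a learner with $Q$ rollouts escapes the conclusion with probability more than $1/2$ on all these black boxes. We simulate it and run its policy once. By Step 3, we obtain a solution of $F$ with probability more than $1/2$. By Lemma~\ref{lemma: queries}, we have used at most $4DM^2(Q+1)$ evaluations. Fact~\ref{fact: grid}(a) gives $Q\ge2^{\Omega(b)}=2^{\Omega(L)}$.
\end{proof}

Take $\eta<\Vr$ when $\Vp<0<\Vr$. Every robot can then be kept safe, yet a subexponential learner may save at most $D$ of them, where $D$ depends neither on $M$ nor on $L$. In contrast, every robot achieves $J\le\Vr+\eta$ without any rollout. On large fleets, the robust value is thus the limit of what efficient learning can guarantee from $\eps$ and $L$ alone.

\subsection{A single robot}

We return to the corridor task. We say that \emph{the error dominates the corridor} if
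\begin{equation}\label{eq: dominance}
\eps\|\Pi^\top p\|_1>\delta\|P^\top p\|_1\qquad\text{for all }p\in\R^k\setminus\{0\}.
\end{equation}
Since $\Pi$ has rank $k$, this holds whenever $\delta/\eps$ is small enough. For $k=1$ it reads $\eps>\eps^*$.

\begin{theorem}\label{thm: lower}
Under the assumptions of Section~\ref{subsec: corridor}, suppose that $k\ge1$ and that~\eqref{eq: dominance} holds. For every $R$ there are $c_1,L_0,T_0>0$ such that the following holds for $L\ge L_0$ and $T\ge T_0$. A learner that satisfies~\eqref{eq: corridor} with probability at least $1/2$ on every $(\eps,L)$-black box needs at least $c_1LT$ rollouts if $k=1$, and at least $2^{c_1LT}$ rollouts if $k\ge2$.
\end{theorem}

\begin{proof}
The black box records $\zeta$ and restrains it while an arbiter picks a point away from it. It then repels $\zeta$ from that point.

\emph{Step 1: pushing in any direction.} By compactness of the unit sphere, the two sides of~\eqref{eq: dominance} differ by at least $4\gamma|p|$ for some $\gamma>0$. Choose $\rho>0$ such that $|\Lambda\zeta|\le\gamma$ whenever $|\zeta|\le5\rho$, and let $h:=\rho/20$. Define $E(p):=\eps\sat(K_1\Pi^\top p)$ with $K_1:=n\eps/(\gamma h)$. Since $u\sat(K_1u)\ge|u|-1/K_1$ for every real $u$, we obtain
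\begin{equation}\label{eq: push}
p^\top\big(Py+\Pi E(p)\big)\ge3\gamma|p|\qquad\text{whenever }|p|\ge h\text{ and }\|y\|\le\delta .
\end{equation}

\emph{Step 2: the black box.} Along safe $\nu$-trajectories with $\nu\le1$, we have $|\zeta|\le R'$ for a constant $R'$, and $\dot\zeta$ is bounded by~\eqref{eq: zeta}. Let $F$ be a grid map of size $b:=\lfloor\omega T/4\rfloor$. The circuit uses consecutive slots starting at $\tau=\omega$. The first slot stores $\sat(\zeta/R')$, and we write $\hat\zeta$ for $R'$ times the stored vector. The second slot writes $u$ and $u'$ with gates $\sat(2\hat\zeta_1/\rho)$ and $\sat(2\hat\zeta_2/\rho)$. The next $b$ slots run one arbiter. We set $\zeta^\circ:=-\rho(\beta,\beta',0,\dots,0)$, so that $|\zeta^\circ|\le2\rho$.

When $k=1$, we instead give $u'$ the gate $0$, use only maps with $F_2\equiv0$, and set $\zeta^\circ:=-\rho\beta$. The output $\beta'$ is then never decided.

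Let $\phi\in[0,1]$ be a Lipschitz function of $|\zeta-\hat\zeta|$, equal to $1$ up to $h$ and to $0$ from $2h$ on. The error is $0$ until the end of the first slot. During the $b$ slots of the arbiter, which we call the \emph{holding phase}, it is
\[
e=\phi\,E(\hat\zeta-\zeta)+(1-\phi)\,E(\zeta).
\]
One slot after this phase ends, the \emph{repelling phase} begins, with $e=E(\zeta-\zeta^\circ)$. In the two transition slots we interpolate linearly in $\tau$. Then $\|e\|\le\eps$ and the black box is $O(\omega)$-Lipschitz. Taking $\omega$ as a small constant multiple of $L$ gives an $(\eps,L)$-black box with $b=\Theta(LT)$. For $T\ge8$ and $\omega\ge4$, the repelling phase starts by time $1+(b+4)/\omega\le T/2$.

By Lemma~\ref{lemma: circuit}, we can choose $K$, $L_0$ and $\nu_0$ so that the following holds along safe $\nu$-trajectories with $\nu T\le\nu_0$. Written registers are within $0.1$ of their gates. The holding phase starts after time $1$, with $|\zeta-\hat\zeta|<h$. The vector $\zeta$ moves by at most $h$ per slot. Once written, $\hat\zeta$ and $\zeta^\circ$ each move by at most $h$ in total. Finally, the perturbations of the velocities of $\zeta$, $\hat\zeta$ and $\zeta^\circ$ have norms summing to at most $\gamma$.

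\emph{Step 3: every safe trajectory exhibits a solution.} Suppose that such a trajectory exhibits no solution at time $T$. We claim that $|\zeta-\zeta^\circ|\ge h$ when the repelling phase starts.

Assume first that $|\hat\zeta|>4\rho$ at the start of the holding phase. On the sphere $|\zeta|=3\rho$ we have $\phi=0$, so $|\zeta|$ increases there by~\eqref{eq: push}. Hence $|\zeta|\ge3\rho$ throughout this phase. One slot later, $|\zeta-\zeta^\circ|\ge\rho-h\ge h$.

Assume now that $|\hat\zeta|\le4\rho$ at the start of the holding phase. On the sphere $|\zeta-\hat\zeta|=h$ we have $\phi=1$ and $|\Lambda\zeta|\le\gamma$. By~\eqref{eq: push} with $p=\hat\zeta-\zeta$, the distance $|\zeta-\hat\zeta|$ decreases there at rate at least $\gamma$. It thus stays at most $h$, and $|\zeta-\hat\zeta(T)|\le3h$ when the repelling phase starts. By Lemma~\ref{lemma: arbiter}(iii), some output is decided at time $T$. Say $\beta(T)\ge0.9$, the other cases being symmetric. By Lemma~\ref{lemma: arbiter}(ii) we have $u(T)>-0.9$, hence $\hat\zeta_1(T)>-\rho/2$. At the start of the repelling phase,
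\[
\zeta_1-\zeta^\circ_1\ge(-\rho/2-3h)+(0.9\rho-h)=4h,
\]
which proves the claim.

In the repelling phase, let $p:=\zeta-\zeta^\circ$. As long as $|p|\ge h$, equations~\eqref{eq: zeta} and~\eqref{eq: push} give
\[
p^\top\dot p\ \ge\ p^\top\Lambda p-|\Lambda\zeta^\circ|\,|p|+3\gamma|p|-\gamma|p|\ \ge\ \alpha|p|^2 .
\]
Hence $|p(T)|\ge h\exp(\alpha T/2)$. This exceeds $R'+2\rho$ for $T\ge T_0$, which contradicts safety.

\emph{Step 4: counting rollouts.} By Lemma~\ref{lemma: queries}, a successful learner with $Q$ rollouts finds a solution with $4(Q+1)$ evaluations of $F$. For $k\ge2$ we conclude with Fact~\ref{fact: grid}(a). For $k=1$, take $F(i,j):=(\sign(i-i^*),0)$ with $i^*$ uniform in $[\![1,2^b-1]\!]$. A solution determines $i^*$, and each evaluation has two possible answers. Success with probability $1/2$ thus requires $4(Q+1)\ge b-2$.
\end{proof}

Access to the source code of the black box is unlikely to help.

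\begin{cor}\label{cor: ppad}
Fix rational data for either a fleet with $\Vp<0<\Vr$ and sufficiently many robots, or a corridor task with $k\ge2$, condition~\eqref{eq: dominance} and $R\ge R_0$. There is $\nu_0>0$ for which the following problem is PPAD-hard. Given a polynomial-time program evaluating an $(\eps,L)$-black box, with $L$ and, for the corridor task, $T$ in unary, compute within $1/4$ the final state of some safe $(\nu_0/T)$-trajectory.
\end{cor}

\begin{proof}
Given a Boolean circuit for $F$, build the black box of Theorem~\ref{thm: fleet} with $\eta=\Vr/2$, or that of Theorem~\ref{thm: lower}. It has $L=O(b)$ and $O(b)$ states, and it can be evaluated in polynomial time. By Step 3 of either proof, some arbiter exhibits a solution at the end of any safe $(\nu_0/T)$-trajectory. The signs of its approximate registers agree with $\sigma^\pm$ and $\sigma'^\pm$ away from the exceptional positions. As in Lemma~\ref{lemma: arbiter}(i), they give a grid point within distance $1$ of that solution. Checking a constant number of squares per arbiter solves $F$, and Fact~\ref{fact: grid}(b) applies.
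\end{proof}

\section{Implementation and Examples}\label{sec: examples}

Algorithm~\ref{alg: bisection} summarizes training for $k=1$. It tunes one scalar, never identifies the dynamics, and does not need to know $L$. Each rollout is stopped before any constraint is violated. By Theorem~\ref{thm: lower}, its worst-case number of rollouts is optimal up to a constant factor when $\eps>\eps^*$.

\begin{algorithm}[htb]
\caption{Training a safe affine policy with one unstable zero}\label{alg: bisection}
\begin{algorithmic}[1]
\Require Model $(A,B,C)$ with $k=1$, error bound $\eps$, task~\eqref{eq: corridor} with $R\ge R_0$
\State Compute $\lambda$, $\rho_0$ and $R_1$ as in Theorem~\ref{thm: upper}, and set $\theta_\pm\gets\pm\rho_0$
\Loop
\State $\theta\gets(\theta_-+\theta_+)/2$
\State Run policy~\eqref{eq: policy} until $|\zeta|=R_1$ or $t=T$
\State \textbf{if} $t=T$ \textbf{then return} $\mu_\theta$
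\State \textbf{if} $\zeta>0$ \textbf{then} $\theta_+\gets\theta$ \textbf{else} $\theta_-\gets\theta$
\EndLoop
\Ensure A policy satisfying~\eqref{eq: corridor}, after $O(LT)$ rollouts
\end{algorithmic}
\end{algorithm}

\subsection{Inverted pendulum}\label{subsec: pendulum}

Consider a linearized cart-pole with cart position $y$, horizontal position $\chi$ of the mass, and natural frequency $\Omega$. The state is $x=(y,\dot y,\chi,\dot\chi)$ and the model is $\ddot y=a$, $\ddot\chi=\Omega^2(\chi-y)$. The cart must stay within $\delta$ of the origin after the run-up, and we take $R$ large. The relative degree is $2$ and the zeros are $\pm\Omega$. With $\zeta=\chi+\dot\chi/\Omega$,
\[
\dot\zeta=\Omega\zeta-\Omega y+e_3+e_4/\Omega,\qquad\text{so that}\qquad \eps^*=\frac{\delta\Omega^2}{1+\Omega}.
\]
Proposition~\ref{prop: robust} and Theorems~\ref{thm: upper} and~\ref{thm: lower} give the first row of Table~\ref{tab: pendulum}.

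If the cart moves in a plane and the pole can fall in any direction, the model consists of two copies of the previous one, so $k=2$. For $\eps<\eps^*$ we apply Proposition~\ref{prop: robust} to each axis. Condition~\eqref{eq: dominance} again reads $\eps>\eps^*$, which gives the second row. The learning cost jumps from zero to exponential at this threshold.

\subsection{Docking}

Our last example has a tight action bound. Let $\dot x_1=x_2+e_1$ and $\dot x_2=a+e_2$, with $|a|\le1$, $\eps=\frac12$ and $x_0=0$. The robot must dock at time $T=2$, meaning $|x_1(2)|\le\delta$ with $0<\delta<\frac14$.

The disturbance shifts $x_1(2)$ by at most $2$, and constant actions produce every shift in $[-2,2]$. Hence $\Vp=-\delta<0$. An opponent can instead wait until time $1$, and then push both coordinates with the sign of $x_1(1)+x_2(1)$. It contributes $\frac34$ to $x_1(2)$, of which the action can remove only $\frac12$. Hence $\Vr\ge\frac14-\delta>0$.

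One robot can be docked with $O(L)$ rollouts by bisection on a constant action. A coupled fleet can always be docked, by Theorem~\ref{thm: existence}. By Theorem~\ref{thm: fleet}, docking more than $D$ of its robots can require $2^{\Omega(L)}$ rollouts.

\section{Conclusion}\label{sec: conclusion}

\noindent\textbf{Summary.} An affine model with an error bound defines two thresholds. The preview value decides whether every Lipschitz black box admits a safe control. On large coupled fleets, the robust value decides whether one can be learned with subexponentially many rollouts. For a single robot in a narrow corridor with ample state and action bounds, learning overcomes one unstable zero at linear cost, and two or more only at exponential cost.

\noindent\textbf{Limitations.} Our lower bounds are worst-case statements. Their black boxes are artificial, and use a number of unmodeled states proportional to $LT$. Our upper bounds assume a global error bound, exact rollouts and a known initial state. The policy of Algorithm~\ref{alg: bisection} can be exponentially sensitive to its parameter, so we claim no robustness to noise. Its gain also grows as the corridor narrows.

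\noindent\textbf{Future Directions.} We have not classified single robots with arbitrary constraints and tight action bounds. The docking example shows that bisection can help there too. It would also be useful to know which physical assumptions, such as passivity of the unmodeled dynamics, rule out our arbiters and make the preview value attainable in polynomial time.

\end{document}
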